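\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\D{\mathcal{D}}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\Th{\Theta}
\def\ante{{\rm ante}}
\def\post{{\rm post}}
\def\h{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Comment}[Theorem]{Comment}

\begin{document}
\begin{center}
{\bf\large VECTOR OPTIMIZATION WITH NESTED DOMINATION CONES:\\ LOWER BOUNDS FOR REACHING VARIATIONAL TRAPS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small {\bf Abstract}. Ekeland-type principles for variable domination structures reach a variational trap in one worthwhile move when the domination sets are nested in a suitable direction. We estimate how many moves are needed to reach an approximate trap when they are nested in the opposite direction. Our domination sets are closed convex cones in a Banach space. They lie between two distinct solid cones with bounded bases, which may be arbitrarily close to each other. If $T$ is the ratio of the initial suboptimality to the tolerance of the trap, then $T$ moves always suffice. We prove that the worst-case number of moves has order $T$ if and only if the space is not superreflexive. The order is $T/(\log T)^{1/\max\{p,2\}}$ in infinite-dimensional $L_p$, $1<p<\infty$, and $\sqrt T$ for two criteria. For $m$ criteria it lies between $T^{1-4/(m+5)}$ and $T^{1-2/(m+2)}$. These bounds hold for both ex ante and ex post traps. For ex ante traps of convex problems, the order is $T/\log T$ in every infinite-dimensional UMD space.}

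\section{Introduction}

Since the work of Yu \cite{yu}, preferences that change with the current payoff have been modeled by {\em domination structures}, which attach a set $\D(y)$ to every payoff $y$. The Ekeland variational principle \cite{ek} was extended to this setting in \cite{bms,bmsb} and, under weaker assumptions, by Bao, Mordukhovich, Soubeyran, and Tammer \cite{bmst}. These principles produce a {\em variational trap}, that is, a point which is worth reaching from the starting point and is not worth leaving. A move can be judged by the preferences held before it ({\em ex ante}) or after it ({\em ex post}).

In \cite{bmst} the trap is reached in a {\em single} move, and the proofs use inclusions between domination sets. For ex ante traps the final set must be contained in the initial one. For ex post traps the sets must grow along improvements. We ask what remains of these principles when the inclusions are reversed. We allow several moves, accept an approximate trap, and assume that the sets are convex cones which vary as little as we please.

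The answer depends on the geometry of the payoff space $Y$. Let $T$ be the initial suboptimality divided by the tolerance of the trap. Under the assumptions of Section~\ref{sec2}, the worst-case number of moves has the following order, both ex ante and ex post.
\begin{center}
\begin{tabular}{l|l}
payoff space $Y$ & number of moves\\ \hline
$\R^2$ & $\sqrt T$\\
$\R^m$ & between $T^{1-4/(m+5)}$ and $T^{1-2/(m+2)}$\\
infinite-dimensional $L_p$, $1<p<\infty$ & $T/(\log T)^{1/\max\{p,2\}}$\\
superreflexive & $o(T)$\\
not superreflexive & $T$
\end{tabular}
\end{center}
The lower bounds apply to every sequence of worthwhile moves, even one planned with full knowledge of the problem. They are attained on a compact interval, with a piecewise linear objective and continuously varying cones. The upper bounds are attained by a greedy rule. For $3\le m<\infty$ we do not determine the exact exponent.

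The paper is organized as follows. Section~\ref{sec2} defines the moves, the traps, and the quantity to be estimated. Section~\ref{sec3} discusses the known principles and the role of their assumptions. Section~\ref{sec4} contains the main results, namely the bounds above and their counterparts for convex problems. Section~\ref{sec5} interprets them in terms of variational rationality.

\section{Worthwhile Moves and Approximate Traps with Respect to Domination Structures}\label{sec2}

Throughout the paper, $Y$ is a real Banach space with $\dim Y\ge2$ and closed unit ball $\B$. We fix closed convex cones $\Th^-\subsetneq\Th^+$, a vector $k\in Y$, a functional $\ell\in Y^*$, and a number $\kappa\ge1$ such that
\begin{equation}\label{frame}
\ell(k)=1,\qquad k+\kappa^{-1}\B\subseteq\Th^-,\qquad \|v\|\le\kappa\,\ell(v)\ \mbox{ for all }v\in\Th^+.
\end{equation}
Such data exist in every $Y$: take $\|k\|=\|\ell\|=\ell(k)=1$ and $\Th^\pm=\{v\mid\|v\|\le a^\pm\ell(v)\}$ with $1<a^-<a^+$. In $\R^m$ one may also take the Pareto cone and a slightly wider cone. The letters $c,C,C_1,\ldots$ denote positive constants that depend only on $Y$ and these data. The symbol $\asymp$ means equality up to such constants.

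A {\em problem} consists of a quasimetric space $(X,q)$, a mapping $f:X\to Y$, a domination structure $\D:Y\rightrightarrows Y$, a point $x_0\in X$, and a number $\ve>0$. Here $q\ge0$ vanishes on the diagonal and satisfies the triangle inequality. We always assume:
\begin{itemize}
\item[\bf(H1)] {\sc(enclosure condition)} Each $\D(y)$ is a closed convex cone with $\Th^-\subseteq\D(y)\subseteq\Th^+$.
\item[\bf(H2)] {\sc(boundedness condition)} $\ell(f(x_0))\le\inf_X\ell\circ f+\ve$.
\end{itemize}
Then $x_0$ is both $\ve k$-efficient and $\ve k$-nondominated in the sense of \cite{bmst}. As in that paper, the {\em balance} of a move from $x$ to $u$ is
$$
B(x,u):=f(x)-f(u)-\sqrt\ve\,q(x,u)k .
$$
For any points $x_n,\ldots,x_j$, the triangle inequality gives
\begin{equation}\label{tri}
B(x_n,x_j)\in\sum_{i=n+1}^jB(x_{i-1},x_i)+\R_+k .
\end{equation}

\begin{Definition}[worthwhile moves and traps]
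For $\delta\ge0$ put
\begin{align*}
W^\ante_\delta(x)&:=\{u\in X\mid B(x,u)-\delta k\in\D(f(x))\},\\
W^\post_\delta(x)&:=\{u\in X\mid B(x,u)-\delta k\in\D(f(u))\}.
\end{align*}
Fix $\circ\in\{\ante,\post\}$. A move from $x$ to $u$ is {\sc worthwhile} if $u\in W_0^\circ(x)$. A point $x$ is an {\sc exact trap} if $W^\circ_0(x)=\{x\}$. For $\delta>0$, it is a {\sc $\delta$-trap} if $W^\circ_\delta(x)=\emptyset$.
\end{Definition}

An exact trap is a $\delta$-trap for every $\delta>0$. An ex ante $\delta$-trap $x$ is a $\delta k$-efficient solution of the perturbed mapping $f+\sqrt\ve q(x,\cdot)k$, and every such solution is an ex ante $\delta'$-trap for all $\delta'>\delta$. We leave reachability out of the definition of a trap because it is what we want to measure.

\begin{Definition}[nested structures]
The structure $\D$ is {\sc expanding} if $\D(y)\subseteq\D(v)$ whenever $y-v\in\D(y)\cup\D(v)$. It is {\sc contracting} if $\D(v)\subseteq\D(y)$ for all such $y,v\in Y$.
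\end{Definition}

\begin{Definition}[worst-case number of moves]
Let $T\ge1$. For each problem consider the least number of consecutive worthwhile moves that lead from $x_0$ to an $(\ve/T)$-trap. We denote by $M_\ante(T)$ the supremum of the ex ante number over problems with expanding $\D$, and by $M_\post(T)$ the supremum of the ex post number over problems with contracting $\D$.
\end{Definition}

Both functions are nondecreasing. A move to a point of $W^\circ_\delta(x)$ lowers $\ell\circ f$ by at least $\delta$, so (H2) yields
\begin{equation}\label{trivial}
M_\circ(T)\le T .
\end{equation}
The following example shows that a positive tolerance is necessary.

\begin{Example}[an exact trap that is never reached]{\rm
Let $Y=\R^2$, $k=(1,0)$, $\ell(y)=y_1$, $X=[0,1]$, $q(x,u)=|x-u|$, $x_0=0$, $\ve=4$, and $f(x)=-(3x,x^2/2)$. Put $\D(y)=\{v\mid|v_2|\le a(y)v_1\}$, where $a(y)$ is the point of $[1/4,1]$ nearest to $(1-y_1)/4$. This structure is expanding. For $u\ge x$ we have $B(x,u)=(u-x)(1,(x+u)/2)$, and hence $W_0^\ante(x)=[x,(1+x)/2]$. The only exact ex ante trap is $1$, and $n$ moves cannot lead beyond $1-2^{-n}$.}
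\end{Example}

\section{Known One-Move Principles and Their Assumptions}\label{sec3}

Suppose that $(X,q)$ is a complete metric space and that $f$ is continuous. Then conditions (E1)--(E4) of \cite[Theorem~4.7]{bmst} hold in our setting. That theorem provides $x_*\in W_0^\ante(x_0)$ with $B(x_*,u)\notin\D(f(x_0))$ for all $u\ne x_*$. This point is an exact ex ante trap under the further condition
\begin{itemize}
\item[\bf(E5)] $\D(f(x_*))\subseteq\D(f(x_0))$.
\end{itemize}
The ex post principle \cite[Theorem~4.14]{bmst} provides an exact trap in $W_0^\post(x_0)$. For convex cones, two of its assumptions take the form
\begin{itemize}
\item[\bf(F3-c)] $\D(f(x))\subseteq\D(f(u))$ whenever $f(x)-f(u)\in\D(f(u))$;
\item[\bf(F3-d)] $\D(f(u))\subseteq\D(f(x_0))$ for all $u\in W_0^\post(x_0)$.
\end{itemize}
Taking $x=x_0$ in (F3-c) shows that these two conditions together make $\D\circ f$ {\em constant} on $W_0^\post(x_0)$. To let the cones vary on that set, one of them must be given up. Expanding structures keep (F3-c), and contracting structures keep (F3-d).

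Two of the four combinations of viewpoint and nesting are covered by the transitivity argument behind \cite{bms,bmsb,bmst}. We record its approximate form for comparison.

\begin{Proposition}[cases where one move suffices]\label{one}
Let $\D$ be contracting and $\circ=\ante$, or let $\D$ be expanding and $\circ=\post$. Then $W_0^\circ(x_0)$ contains a $\delta$-trap for every $\delta>0$.
\end{Proposition}
{\bf Proof}. Choose $x_{i}\in W_\delta^\circ(x_{i-1})$ for as long as possible. By (H2), this ends at a $\delta$-trap $x_N$. All the balances $B(x_{i-1},x_i)$ lie in $\D(f(x_0))$ in the first case and in $\D(f(x_N))$ in the second. By \eqref{tri}, so does $B(x_0,x_N)$. \h

The functions $M_\ante$ and $M_\post$ describe the two remaining combinations.

\begin{Comment}{\rm
{\bf(a)} Later developments include Ekeland points and stop-and-go dynamics \cite{hks}, principles for cyclically antimonotone bifunctions \cite{bg}, and a principle without nesting assumptions whose conclusions are scalarized \cite[Theorem~3.1]{dgst}. These are existence results. We know of no earlier lower bound on the number of worthwhile moves under variable cones, and of no improvement of \eqref{trivial}.

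{\bf(b)} Our tools come from geometry. Triangular sequences and trees were introduced into the study of superreflexivity by James \cite{james}, and martingale estimates by Pisier \cite{pis}. Bourgain \cite{bour} used them to characterize superreflexivity by a metric property. The use of outer parallel bodies in Proposition~\ref{upper} follows Dudley \cite{dud}. The product of circles in Proposition~\ref{helix} is in the spirit of Assouad's multiscale embeddings \cite{ass}. Testing a triangular system against the Hilbert kernel, as in Theorem~\ref{convex}, goes back at least to \cite{kp}.}
\end{Comment}

A Banach space is {\em superreflexive} exactly when it has an equivalent uniformly convex norm \cite{enflo}. We use the following classical facts, for which \cite{pisbook} is a general reference.
\begin{itemize}
\item[\bf(G1)] If $Y$ is superreflexive, there are $s\ge2$, $\gamma>0$, and an equivalent norm $|\cdot|\le\|\cdot\|$ such that $|y|^s+\gamma\|v\|^s\le\frac12(|y+v|^s+|y-v|^s)$ for all $y,v$ \cite{pis}. For $L_p$ with $1<p<\infty$ one can take $s=\max\{p,2\}$ \cite{bcl}.
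\item[\bf(G2)] If a Banach space is not superreflexive, then for each $N$ there are $z_1,\ldots,z_N$ in its unit ball and functionals $\ph_0,\ldots,\ph_N$ of norm at most $2$ with $\ph_n(z_i)=0$ for $i\le n$ and $\ph_n(z_i)=1$ for $i>n$ \cite{james}.
\item[\bf(G3)] Every infinite-dimensional Banach space contains a $2$-isomorphic copy of $\ell_2^n$ for each $n$ \cite{dvo}.
\item[\bf(G4)] If $Y$ is a UMD space, for example $L_p$ with $1<p<\infty$, then the Hilbert transform $Hv(t)={\rm p.v.}\int v(\tau)(t-\tau)^{-1}d\tau$ satisfies $\lambda\,{\rm meas}\{t\mid\|Hv(t)\|>\lambda\}\le C\|v\|_{L_1(\R;Y)}$ for all $\lambda>0$ \cite{burk}.
\end{itemize}

\section{Bounds on the Number of Worthwhile Moves under Variable Domination}\label{sec4}

Put $\alpha_m:=(m+2)/(m+6)$ for even $m$ and $\alpha_m:=\alpha_{m-1}$ for odd $m$. Thus $\alpha_m\ge1-4/(m+5)$.

\begin{Theorem}[number of moves to an approximate trap]\label{main}
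Fix any data as in \eqref{frame}, and let $\circ\in\{\ante,\post\}$. The following hold for all sufficiently large $T$.
\begin{itemize}
\item[\bf(i)] If $\dim Y=m<\infty$, then $c\,T^{\alpha_m}\le M_\circ(T)\le C\,T^{m/(m+2)}$. In particular, $M_\circ(T)\asymp\sqrt T$ for $m=2$.
\item[\bf(ii)] If $\dim Y=\infty$, then $M_\circ(T)\ge c\,T/\sqrt{\log T}$. If moreover $Y$ is an $L_p$ space with $1<p<\infty$, then $M_\circ(T)\asymp T/(\log T)^{1/\max\{p,2\}}$.
\item[\bf(iii)] If $Y$ is superreflexive, then $M_\circ(T)\le C\,T/(\log T)^{1/s}$ with $s$ from {\rm(G1)}. Otherwise $M_\circ(T)\asymp T$.
\end{itemize}
The lower bounds are attained by problems in which $X$ is a compact interval, $q$ is a multiple of the usual distance, $f$ is continuous and piecewise linear, and the bases $\D(y)\cap\{\ell=1\}$ depend continuously on $y\in Y$ in the Hausdorff distance.
\end{Theorem}

The proof occupies the next two subsections.

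\subsection{Upper Bounds for a Greedy Picard Sequence}

Put $\delta:=\ve/T$. We adapt the selection rule from the proof of \cite[Theorem~4.7]{bmst}. As long as $x_n$ is not a $\delta$-trap, choose
\begin{equation}\label{rule}
x_{n+1}\in W^\circ_\delta(x_n)\quad\mbox{with}\quad \ell(f(x_{n+1}))<\inf_{u\in W^\circ_\delta(x_n)}\ell(f(u))+\delta .
\end{equation}
This process stops at a $\delta$-trap after $N\le T$ worthwhile moves.

\begin{Lemma}[absence of shortcuts]\label{short}
Let $\D$ be expanding if $\circ=\ante$ and contracting if $\circ=\post$. Then there are closed convex cones $\Th^-\subseteq K_0\subseteq\ldots\subseteq K_N\subseteq\Th^+$ and vectors $v_1,\ldots,v_N$ with $\sum_i\ell(v_i)\le\ve$ and $v_i-\delta k\in K_{i-1}$ that have the following property. For $j\ge n+2$, the sum $V(n,j):=v_{n+1}+\ldots+v_j$ satisfies
\begin{equation}\label{inout}
V(n,j)-\delta k\notin K_n\qquad\mbox{and}\qquad V(n,j)-\delta k+\frac{(j-n)\delta}{2\kappa}\,\B\subseteq K_j .
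\end{equation}
\end{Lemma}
{\bf Proof}. Put $v_i:=B(x_{i-1},x_i)$ and $K_n:=\D(f(x_n))$. Then $\sum_i\ell(v_i)\le\ve$ by (H2). For $j\ge n+2$ we have $\ell(f(x_j))\le\ell(f(x_{n+1}))-\delta$, so \eqref{rule} gives $x_j\notin W_\delta^\circ(x_n)$.

In the ex ante case $v_i-\delta k\in K_{i-1}$. Hence $f(x_{i-1})-f(x_i)\in K_{i-1}$, and so $K_{i-1}\subseteq K_i$. The first part of \eqref{inout} follows from $x_j\notin W_\delta^\ante(x_n)$ and \eqref{tri}.

In the ex post case the same reasoning gives $v_i-\delta k\in K_i\subseteq K_{i-1}$ and $V(n,j)-\delta k\notin K_j$. Replacing $K_n$ by $K_{N-n}$ and $v_i$ by $v_{N+1-i}$ turns these relations into the previous ones.

In both cases, $K_j$ now contains $V(n,j)-(j-n)\delta k$ and $(j-n-1)\delta(k+\kappa^{-1}\B)$. Adding these and using $j-n-1\ge(j-n)/2$ gives the second part of \eqref{inout}. \h

\begin{Proposition}[length of the greedy sequence]\label{upper}
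In the setting of Lemma~{\rm\ref{short}} and for large $T$, we have:
\begin{itemize}
\item[\bf(i)] $N\le CT^{m/(m+2)}$ if $\dim Y=m<\infty$.
\item[\bf(ii)] $N\le CT/(\log T)^{1/s}$ if the inequality in {\rm(G1)} holds with exponent $s$.
\end{itemize}
\end{Proposition}
{\bf Proof}. We may assume that $N\ge4$.

(i) Fix a Euclidean structure on $\ker\ell$ with unit ball $E$. The sets $P_t:=K_{2t}\cap\{\ell=1\}$ increase with $t$ and lie in $\kappa\B$. For $1\le t\le n:=\lfloor N/2\rfloor$ put
$$
u_t:=V(2t-2,2t)-\delta k,\qquad\lambda_t:=\ell(u_t)\ge\delta,\qquad y_t:=u_t/\lambda_t .
$$
By \eqref{inout}, $y_t\notin P_{t-1}$ and $y_t+\rho_tE\subseteq P_t$, where $\rho_t:=c\delta/\lambda_t\le1$. Choose a Euclidean unit vector $\nu\in\ker\ell$ with $\langle\nu,y-y_t\rangle\le0$ for all $y\in P_{t-1}$. The cap
$$
\{y_t+\rho_t\nu+e\mid e\in E,\ \langle\nu,e\rangle>1-\rho_t\}
$$
lies in $(P_t+E)\setminus(P_{t-1}+E)$. Its $(m-1)$-dimensional volume is at least $c\rho_t^{m/2}$. These caps are disjoint subsets of a fixed bounded set, so $\sum_t(\delta/\lambda_t)^{m/2}\le C$. Since $\sum_t\lambda_t\le\ve$, Jensen's inequality gives $n(n/T)^{m/2}\le C$, which is (i).

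(ii) Let $2^h\le N<2^{h+1}$, and give $\{1,\ldots,2^h\}$ the uniform probability. For $0\le t\le h-1$, let $\xi_t(i)$ be the average of the vectors $v_j$ over the dyadic block of length $2^{h-t}$ that contains $i$. Then $(\xi_t)$ is a dyadic martingale with values in $\Th^+$. Comparing the two parts of \eqref{inout} at the same cone $K_n$ gives
$$
\|V(n-L,n)-V(n,n+L)\|>\frac{L\delta}{2\kappa}\quad\mbox{for }L\ge2 .
$$
Hence $\|\xi_t-\xi_{t-1}\|\ge\delta/(4\kappa)$ at every point for $1\le t\le h-1$.

The positive martingale $\Lambda_t:=\ell(\xi_t)$ satisfies $\Lambda_0\le2\ve/N$ and $\Lambda_t\le2\Lambda_{t-1}$. Stop $(\xi_t)$ when $\Lambda_t$ first exceeds $2\Lambda_0$. By Markov's inequality for the stopped martingale, this happens with probability at most $1/2$. By \eqref{frame}, the stopped martingale has norm at most $4\kappa\Lambda_0$ at every point. Applying (G1) to each of its steps and taking expectations gives
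$$
\gamma\,\frac{h-1}2\Big(\frac\delta{4\kappa}\Big)^s\le\Big(\frac{8\kappa\ve}N\Big)^s .
$$
Thus $N(\log N)^{1/s}\le CT$. This proves (ii) when $N\ge\sqrt T$, and the other case is trivial. \h

\subsection{Lower Bounds from Escaping Sequences}

We construct a path whose next short segment is always acceptable, while every long chord lies outside the current cone. The first step is to find room for its directions between $\Th^-$ and $\Th^+$.

Adding a small multiple of $k$ to a point of $\Th^+\setminus\Th^-$ and normalizing gives $\bar d\in({\rm int}\,\Th^+)\setminus\Th^-$ with $\ell(\bar d)=1$. By separation, some functional is nonnegative on $\Th^-$ and equals $-1$ at $\bar d$. Adding $\ell$ to it gives $g\in Y^*$ with
$$
g(\bar d)=0\qquad\mbox{and}\qquad g\ge\ell\ \mbox{ on }\Th^- .
$$
The functionals $g$ and $\ell$ are linearly independent, so there is $e\in Y$ with $\ell(e)=0$ and $g(e)=-1$. The mapping $\Pi y:=y-\ell(y)\bar d+g(y)e$ projects $Y$ onto the subspace $Z:=\ker\ell\cap\ker g$, which has codimension two. Fix $\sigma\in(0,1]$ such that
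$$
d(t,z):=\bar d+\sigma(te+z)\in\Th^+\quad\mbox{for all }t\in[0,1],\ z\in Z\cap\B .
$$

\begin{Lemma}[test functionals]\label{test}
There are constants $\Gamma_0,\Gamma_1\ge1$ with the following property. Let $\tau\in[0,1]$, and let $F:Z\to\R$ be affine with $|F|\le A$ on $Z\cap\B$. Then some $w\in Y^*$ satisfies
$$
w\ge0\ \mbox{ on }\Th^-,\qquad w(k)\le\Gamma_1A,\qquad w(d(t,z))=F(z)+\Gamma_0A(\tau-t).
$$
\end{Lemma}
{\bf Proof}. Write $F=\beta+\ph$ with $|\beta|\le A$ and $\|\ph\|\le A$. Put $\Gamma_0:=1+\kappa\|\Pi\|$ and $w_0:=\beta\ell+\sigma^{-1}\ph\circ\Pi$. By \eqref{frame}, $|w_0|\le\sigma^{-1}\Gamma_0A\,\ell$ on $\Th^+$. Hence $w:=w_0+\Gamma_0A(\sigma^{-1}g+\tau\ell)$ has the three properties with $\Gamma_1:=\sigma^{-1}\Gamma_0(2+g(k))$. \h

\begin{Definition}[escaping sequences]\label{esc}
Let $1\le A\le64N$. A sequence $z_1,\ldots,z_N\in Z\cap\B$ is {\sc $A$-escaping} if for all $n\ge0$ and $j$ with $n+2\le j\le N$ there is an affine function $F$ with $|F|\le A$ on $Z\cap\B$ such that, with $a_i:=F(z_i)+A(n-i)/N$ for $1\le i\le N$, we have:
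\begin{itemize}
\item[\bf(a)] $a_i\ge0$ for $i\le n$.
\item[\bf(b)] $a_{n+1}+\ldots+a_j\le-(j-n)/4$.
\item[\bf(c)] $F(z_i)\le10$ for $n-2\le i\le j+1$.
\end{itemize}
\end{Definition}

\begin{Proposition}[from escaping sequences to hard problems]\label{hard}
If there is an $A$-escaping sequence of length $N$, then $M_\circ(16\Gamma_1AN)\ge c(N-1)$ for both values of $\circ$. This is witnessed by problems of the kind described in Theorem~{\rm\ref{main}}.
\end{Proposition}
{\bf Proof}. Put $\delta:=1/(8\Gamma_1A)$ and $\ve:=2N$, so that $\ve/\delta=16\Gamma_1AN$. Let $d_i:=d(i/N,z_i)$ and
$$
X:=[0,N],\quad x_0:=0,\quad q(x,u):=\frac{\delta|x-u|}{\sqrt\ve},\quad f(x):=-\int_0^x(d_{\lceil t\rceil}+2\delta k)\,dt .
$$
Since $\ell(f(x))=-(1+2\delta)x$, condition (H2) holds. For $u\ge x$ we have
\begin{equation}\label{bal}
B(x,u)=\int_x^u d_{\lceil t\rceil}\,dt+(u-x)\delta k .
\end{equation}
For $t\in\R$, let $K(t)$ be the closed convex cone generated by $\Th^-$ and the vectors
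$$
(1-\theta_i(t))k+\theta_i(t)d_i,\qquad\theta_i(t):=\min\{1,\max\{0,t+3-i\}\},\quad1\le i\le N .
$$
These cones increase with $t$ because $k\in\Th^-$, and their bases are Lipschitz in $t$. Put
$$
\D(y):=K\big(-\ell(y)/(1+2\delta)\big).
$$
Then (H1) holds and $\D(f(x))=K(x)$. Moreover, $y-v\in\Th^+$ implies $\D(y)\subseteq\D(v)$, so $\D$ is expanding.\\[1ex]
{\bf Claim~1}: {\em If $x\le N-1$, then $x+1\in W_\delta^\ante(x)$.} Indeed, $d_i\in K(x)$ for $i\le x+2$, and the claim follows from \eqref{bal}.\\[1ex]
{\bf Claim~2}: {\em If $u\in W_0^\ante(x)$, then $u\le x+C$.} Put $n:=\lfloor x\rfloor+3$ and $j:=\lfloor u\rfloor$, so that $u-x\le j-n+4$. We may assume that $j\ge n+2$. Take $F$ from Definition~\ref{esc}, and take $w$ from Lemma~\ref{test} with $\tau=n/N$. Then
$$
w(d_i)=a_i+(\Gamma_0-1)A(n-i)/N .
$$
By (a), $w(d_i)\ge0$ for $i\le n$. Since $\theta_i(x)=0$ for $i>n$, it follows that $w\ge0$ on $K(x)$. For $i>n$ we have $w(d_i)\le a_i$. By (c) and $A\le64N$, we also have $w(d_i)\le C_1:=10+128\Gamma_0$ for $n-2\le i\le j+1$.

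The integral in \eqref{bal} equals $d_{n+1}+\ldots+d_j$ plus a combination, with coefficients in $[0,1]$, of $d_{n-2},d_{n-1},d_n$ and, if $j<N$, of $d_{j+1}$. Using (b) and $\delta w(k)\le1/8$, we obtain
$$
0\le w(B(x,u))\le4C_1-\frac{j-n}4+\frac{j-n+4}8 .
$$
Thus $j-n\le32C_1+4$, which proves the claim.\\[1ex]
By Claim~1, every ex ante $\delta$-trap exceeds $N-1$. By Claim~2, reaching it takes at least $(N-1)/C$ moves.\\[1ex]
{\bf Claim~3}: {\em The same bound holds ex post.} Put $\tilde f(x):=-f(N-x)$ and $\tilde\D(y):=\D(-y)$. The new problem satisfies (H1) and (H2), and $\tilde\D$ is contracting. Its balance is $\tilde B(x,u)=B(N-u,N-x)$, and $\tilde\D(\tilde f(u))=\D(f(N-u))$. Hence for every $\delta'\ge0$ we have
$$
u\in\tilde W_{\delta'}^\post(x)\iff N-x\in W_{\delta'}^\ante(N-u).
$$
Claims~1 and 2 therefore hold for the ex post moves of the new problem. \h

It remains to construct long escaping sequences with small $A$.

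\begin{Proposition}[escaping along a product of circles]\label{helix}
Let $r\ge0$ and $2r\le\dim Z<\infty$. For all large integers $b$ there is an $A$-escaping sequence with $N=b^{r+2}$ and $A\le Cb^2$.
\end{Proposition}
{\bf Proof}. Take linearly independent vectors $e_1,e_1',\ldots,e_r,e_r'\in Z$ whose norms add up to at most $1$, and put
$$
z_i:=\sum_{h=1}^r\Big(\cos\frac{2\pi i}{b^h}\,e_h+\sin\frac{2\pi i}{b^h}\,e'_h\Big),\qquad S_h(t):=\sin^2\frac{\pi t}{b^h}.
$$
For each real $t_0$, the number $S_h(i-t_0)$ is an affine function of $z_i$. This function is bounded on $Z\cap\B$ by a constant $C_2\ge1$ independent of $b$, $h$, and $t_0$. If $r=0$, take $C_2=1$. Put $A:=(64+r)C_2b^2$, so that $A\le64N$ for large $b$. Fix $n$ and $j$, and let $L:=j-n\ge2$.

If $L>b^r/8$, take $F=0$. Conditions (a) and (c) are clear, and the sum in (b) equals $-AL(L+1)/(2N)\le-4L$.

Otherwise let $\nu\in\{1,\ldots,r\}$ be the least integer with $L\le b^\nu/8$. Put $R:=L/2$ and
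$$
G(t):=\frac{S_\nu(t)}{S_\nu(R)}+b^2\sum_{h=\nu+1}^rS_h(t).
$$
Let $F$ be the corresponding affine function with $F(z_i)=G(i-n-R)-1$. Since $\sin\pi x\ge2x$ on $[0,1/2]$ and $b^\nu<8bL$, we have $1/S_\nu(R)\le64b^2$. Hence $|F|\le A$ on $Z\cap\B$.

To verify (a), let $i\le n$ and $t:=i-n-R$, so that $|t|\ge R$. If $|t|\le b^\nu/2$, then $S_\nu(t)\ge S_\nu(R)$. If $b^{h-1}/2\le|t|\le b^h/2$ with $\nu<h\le r$, then $b^2S_h(t)\ge1$. In both cases $F(z_i)\ge0$. If $|t|>b^r/2$, then $n-i\ge b^r/4$, and so $a_i\ge-1+Ab^r/(4N)\ge0$.

To verify (b) and (c), put $\theta:=\pi R/b^\nu\le\pi/16$. For all $t$ we have
$$
G(t)\le\Big(\frac{\theta^2}{\sin^2\theta}+\frac{\theta^2}{1-b^{-2}}\Big)\frac{t^2}{R^2}\le\frac98\,\frac{t^2}{R^2}.
$$
The average of $(i-n-R)^2/R^2$ over $n<i\le j$ equals $1/3+2/(3L^2)\le1/2$. So the average of $F(z_i)$ over this range is at most $-7/16$, which gives (b). For $n-2\le i\le j+1$ we have $|i-n-R|\le3R$, and hence $F(z_i)\le81/8-1<10$. \h

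Call a sequence $z_1,\ldots,z_N\in Z\cap\B$ {\em $A$-triangular} if there are $\ph_0,\ldots,\ph_N\in Z^*$ of norm at most $A$ with $\ph_n(z_i)=0$ for $i\le n$ and $\ph_n(z_i)=1$ for $i>n$. If $1\le A\le64N$, such a sequence is $A$-escaping with $F=-\ph_n$.

\begin{Proposition}[escaping along a dyadic tree]\label{tree}
Let $1<s<\infty$, and let $Z$ contain a $2$-isomorphic copy of $\ell_s^n$ for each $n$. For every $N=2^h$ there is a sequence of length $N$ that is $2(h+1)^{1/s}$-escaping and $2(h+1)$-triangular.
\end{Proposition}
{\bf Proof}. Choose vectors $e_I\in Z$, indexed by the dyadic intervals $I\subseteq\{1,\ldots,N\}$, with $\frac12\|\mu\|_s\le\|\sum_I\mu_Ie_I\|\le\|\mu\|_s$ for all $\mu$. Put
$$
z_i:=(h+1)^{-1/s}\sum_{I\ni i}e_I\in\B .
$$
Given $J$ disjoint dyadic intervals, add their coordinate functionals, multiply by $(h+1)^{1/s}$, and extend the result to $Z$ by the Hahn--Banach theorem. This gives a functional $\ph$ of norm at most $2(h+1)^{1/s}J^{1-1/s}$. It equals $1$ at $z_i$ if $i$ lies in one of the intervals and $0$ otherwise.

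The set $\{n+1,\ldots,j\}$ contains a dyadic interval with at least $(j-n)/4$ elements. With $J=1$, the function $F=-\ph$ therefore satisfies Definition~\ref{esc}. The set $\{n+1,\ldots,N\}$ is a disjoint union of at most $h+1$ dyadic intervals, which gives triangularity. \h

\noindent{\bf Proof of Theorem~\ref{main}}. The upper bounds follow from \eqref{trivial}, Proposition~\ref{upper}, and (G1). For the lower bounds we apply Proposition~\ref{hard} to one of the families below. In each case we take the longest member with $16\Gamma_1AN\le T$ and use the monotonicity of $M_\circ$.

(i) Use Proposition~\ref{helix} with $r=\lfloor m/2\rfloor-1$. Then $T\asymp b^{r+4}$ and $N=b^{r+2}\asymp T^{\alpha_m}$.

(ii) Proposition~\ref{tree} gives $N\asymp T/(\log T)^{1/s}$. By (G3) it applies with $s=2$. For $Y=L_p$ it also applies with $s=p$. Indeed, take infinitely many nonzero functions with disjoint supports and group them in triples. The span of each triple contains a unit vector of $Z$, and these vectors span an isometric copy of $\ell_p$.

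(iii) If $Y$ is not superreflexive, then neither is $Z$, because $Y$ is isomorphic to $Z\oplus\R^2$. By (G2), $Z$ contains $2$-triangular sequences of every length. Hence $N\asymp T$. \h

\begin{Comment}{\rm
{\bf(a)} The ex ante problems in Proposition~\ref{hard} satisfy (E1)--(E4) of \cite[Theorem~4.7]{bmst}, and $x_0$ is $\ve k$-efficient. Thus (E5) cannot be replaced by continuity, nesting, and closeness of the cones, even if any fixed number of moves is allowed. The ex post problems satisfy the assumptions of \cite[Theorem~4.14]{bmst} other than (F3-c) and the limiting monotonicity condition (F2), both of which express forms of transitivity.

{\bf(b)} Nesting is needed for the upper bounds. Without it, $cT$ ex ante moves can be necessary whenever $\dim Y\ge3$. To see this, take $z\in Z$ and $\ph\in Z^*$ with $\|z\|=\|\ph\|=\ph(z)=1$. Define $\delta,\ve,q,f$ as in Proposition~\ref{hard} with $A=2$ and $d_i:=d(0,(-1)^iz)$, and restrict them to $X=\{0,\ldots,N\}$. Let $\D(f(n))$ be generated by $\Th^-$ and $d_{n+1}$, and let $\D=\Th^-$ elsewhere. Then no $n<N$ is a $\delta$-trap. Lemma~\ref{test} with $F=(-1)^{n+1}\ph-1$ and $\tau=0$ gives a functional $w\ge0$ on $\D(f(n))$ with $w(B(n,n+L))\le-2\lfloor L/2\rfloor+L/8<0$ for $L\ge2$. So all $N$ moves are needed.

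{\bf(c)} The bounds concern the worst case. The hard problem depends on $T$, and for fixed $\ve$ we claim no common modulus of continuity for its cones.}
\end{Comment}

\subsection{Convex Problems}

Call a problem {\em convex} if $X$ is a convex subset of a linear space, each function $q(x,\cdot)$ is convex, and $\mu f(x)+(1-\mu)f(u)-f(\mu x+(1-\mu)u)\in\Th^-$ for all $x,u\in X$ and $\mu\in[0,1]$. Define $M^{\rm conv}_\ante$ in the same way as $M_\ante$, using only convex problems. The next result shows that in infinite dimensions convexity saves at most a logarithmic factor.

\begin{Theorem}[number of ex ante moves in convex problems]\label{convex}
Let $\dim Y=\infty$. The following hold for all sufficiently large $T$.
\begin{itemize}
\item[\bf(i)] $M^{\rm conv}_\ante(T)\ge c\,T/\log T$.
\item[\bf(ii)] If $Y$ is a UMD space, then $M^{\rm conv}_\ante(T)\asymp T/\log T$.
\item[\bf(iii)] If $Y$ is not superreflexive, then $M^{\rm conv}_\ante(T)\asymp T$.
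\end{itemize}
The lower bounds are attained by linear mappings $f$ on finite-dimensional cubes, with structures $\D$ that take finitely many values.
\end{Theorem}
{\bf Proof}. By Proposition~\ref{tree}, (G2), (G3), and \eqref{trivial}, it suffices to verify two claims.\\[1ex]
{\bf Claim~1}: {\em If there is an $A$-triangular sequence of length $N$, then $M^{\rm conv}_\ante(16\Gamma_1AN)\ge(N-1)/3$.} Take $\delta$ and $\ve$ as in Proposition~\ref{hard}, let $d_i:=d(0,z_i)$, and put
$$
X:=[0,1]^N,\quad x_0:=0,\quad q(x,u):=\frac{\delta\|x-u\|_1}{\sqrt\ve},\quad f(x):=-\sum_{i=1}^Nx^i(d_i+2\delta k).
$$
Let $K_n$ be the closed convex cone generated by $\Th^-$ and $d_1,\ldots,d_n$. Lemma~\ref{test} with $F=-\ph_n$ and $\tau=0$ gives a functional $w_n\ge0$ on $K_n$. With $\rho_n:=2\delta w_n(k)\in[0,1/4]$, its value at $d_i+2\delta k$ is $\rho_n$ for $i\le n$ and $\rho_n-1$ for $i>n$. Hence the functional
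$$
\chi_n:=w_n+\frac{1-\rho_n}{1+2\delta}\,\ell
$$
is nonnegative on $K_n$ and satisfies $n+\chi_n(f(x))=\sum_{i\le n}(1-x^i)$.

Let $n(y)$ be the largest $n\in\{1,\ldots,N\}$ with $n+\chi_n(y)\le2$, and let $n(y)=0$ if there is none. Put $\D(y):=K_{n(y)}$. Then (H1) and (H2) hold. To check that $\D$ is expanding, suppose that $y-v\in\D(y)\cup\D(v)$ and $n(v)<n:=n(y)$. Then $y-v\in K_n$, so $\chi_n(v)\le\chi_n(y)$ and $n(v)\ge n$, a contradiction.

Fix $x\in X$ and put $n:=n(f(x))$. If $\sum_ix^i\le N-1$, then the choice of $n$ gives $\sum_{i\le n}(1-x^i)\ge1$. Raising the first $n$ coordinates to $1$ then has the balance $\sum_{i\le n}(1-x^i)(d_i+\delta k)\in\delta k+K_n$. So such a point $x$ is not a $\delta$-trap.

Now let $u\in W_0^\ante(x)$ and $P:=\sum_i(u^i-x^i)$. From $w_n(f(x)-f(u))\ge0$ we get $\sum_{i>n}(u^i-x^i)\le\rho_nP$. We also have $\sum_{i\le n}(u^i-x^i)\le2$. Thus $P\le2+\rho_nP$, and so $P\le3$. This proves the claim.\\[1ex]
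{\bf Claim~2}: {\em If $Y$ is a UMD space, the problem is convex, and $\D$ is expanding, then the ex ante rule \eqref{rule} stops after $N\le CT/\log T$ moves.} We use the notation from the proof of Lemma~\ref{short} and assume that $N\ge8$. Fix $n\le N-2$, and let $u=\sum_{j\ge n+2}\mu_jx_j$ be a convex combination. Convexity and \eqref{tri} give
$$
\ell(f(u))\le\ell(f(x_{n+1}))-\delta\qquad\mbox{and}\qquad B(x_n,u)\in\sum_j\mu_jV(n,j)+\Th^- .
$$
By \eqref{rule}, $u\notin W_\delta^\ante(x_n)$. Therefore the convex hull of the vectors $V(n,j)-\delta k$ with $j\ge n+2$ misses $K_n$. Choose $w\in Y^*$ that is negative on this polytope and nonnegative on $K_n$. By \eqref{frame} we may normalize $w(k)=1$, and then $\|w\|\le\kappa$. It follows that
$$
w(v_i)\ge\delta\ \mbox{ for }i\le n+1,\qquad w(v_{n+2}+\ldots+v_j)<0\ \mbox{ for }j\ge n+2 .
$$

Put $v(t):=v_{\lceil t\rceil}$ on $(0,N]$ and $v(t):=0$ elsewhere, so that $\|v\|_{L_1}\le\kappa\ve$. For $t\in(n+\frac12,n+1)$, split the integral defining $w(Hv(t))$ into three parts. The interval $(0,n)$ contributes at least $\delta\log\frac t{t-n}\ge\delta\log(n+1)$. The interval $(n,n+1)$ contributes $w(v_{n+1})\log\frac{t-n}{n+1-t}\ge0$. The rest equals $-\sum_{i\ge n+2}\beta_iw(v_i)$, where the numbers $\beta_i:=\int_{i-1}^i(\tau-t)^{-1}d\tau$ are positive and decreasing. Summation by parts shows that it is nonnegative.

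Letting $n$ run through the integers in $[N/2,N-2]$, we find that $\|Hv\|>\kappa^{-1}\delta\log(N/2)$ on a set of measure at least $N/8$. Now (G4) gives $N\log(N/2)\le CT$, and the claim follows. \h

\section{Consequences for Variational Rationality}\label{sec5}

In the behavioral model of \cite[Section~5]{bmst}, the cone $\D(y)$ lists the tradeoffs that an agent accepts at the payoff $y$. An expanding structure describes an agent who accepts more tradeoffs as the situation improves. Such an agent never regrets an ex ante worthwhile move. By \eqref{tri}, a whole sequence of these moves is even ex post worthwhile as a single move.

Theorem~\ref{main} shows that the agent may still be unable to accept that single move in advance. Under (H1) and (H2), one move reaches an ex ante $\delta$-trap for every $\delta>0$ if the cones contract (Proposition~\ref{one}). If they expand, the best tolerance that $n$ moves can guarantee for large $n$ has order $\ve/n^2$ for two criteria, $\ve/(n\sqrt{\log n})$ in an infinite-dimensional Hilbert space, and $\ve/n$ in spaces such as $\ell_1$ and $C[0,1]$. The ex ante rule \eqref{rule} attains these orders using only the current cone. In these spaces, knowing future preferences therefore improves the worst case by at most a constant factor.

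For $m\ge3$ criteria, our bounds place the difference between $1$ and the exponent of $T$ between $2/(m+2)$ and $4/(m+5)$. Its exact value remains open.

\end{document}
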